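\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\alg}[1]{\textsc{#1}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An Optimal Tradeoff Between Cut Quality and Locality\\ for Flow-Based Cut Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cut improvement method takes a seed set $R$ and looks for a set of small conductance near it. If $R$ covers a $\gamma$ fraction of a target set, the flow-based methods \alg{Improve}, \alg{LocalImprove} and \alg{SimpleLocal} approximate the target's conductance within a factor of about $1/\gamma$. They can lose this factor even when the target is the best set of its size. We give a deterministic strongly-local method, \alg{GradedLocal}, that obeys the same exploration bound as \alg{SimpleLocal} and retains its guarantee for every target up to a factor arbitrarily close to one. For targets that contain no better subset, the new method achieves any factor $K\in(1,1/\gamma]$, wherever the seeds lie, by exploring volume $O(K(\gamma K)^{-2K/(K-1)}\vol(R))$. For example, volume $O(\vol(R)/\gamma^2)$ gives a factor $O(\log(1/\gamma))$, and volume $O(\vol(R)/\gamma^3)$ gives a factor $3$. For all $1<K<1/\gamma$, we prove that this tradeoff is optimal among deterministic local algorithms up to an absolute constant.
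\end{abstract}

\section{Introduction and Related Work}

A strongly-local cut improvement method is judged by how much of the graph it reads and by the conductance of the set it returns. For the \alg{SimpleLocal} method of \citet{VGM16}, both depend on a locality parameter $\eps$. Given a seed set $R$, each of its flow computations explores volume at most $\vol(R)(1+2/\eps)+\partial R$. If $R$ covers a fraction $\gamma>\eps$ of the volume of a target $C$, the output has conductance at most $\phi(C)/(\gamma-\eps)$.

Once $\eps$ is well below $\gamma$, decreasing it further barely changes this guarantee. The method is allowed to read more of the graph, but the factor stays at $1/\gamma$. In this paper we show how to turn additional exploration into a better factor, and we determine the best rate at which a deterministic algorithm can do so.

\paragraph{Cut improvement and the overlap factor.}
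The \alg{MQI} method \citep{LR04}, which builds on parametric maximum flow \citep{GGT89}, finds the best subset of $R$. The factor $1/\gamma$ for targets that extend outside $R$ is due to \citet{AL08}, whose \alg{Improve} method works on the whole graph. \citet{OZ14} obtained a factor $O(1/\gamma)$ while exploring volume $N=O(\vol(R)/\gamma)$. Their \alg{LocalImprove} method runs in time $\tilde O(N/\phi(S))$, where $S$ is the output, or in time $\tilde O(N^{1.5})$ with exact flows. \alg{SimpleLocal} optimizes the same objective with an arbitrary max-flow solver. Later work added penalties for omitting seeds \citep{VKG19} and treated hypergraphs \citep{VBK20}; see the survey of \citet{FLGM23}. To our knowledge, $1/\gamma$ has remained the best factor in terms of the overlap for arbitrary seed sets. Faster flow solvers, such as that of \citet{CKLPPS22}, do not affect it, because the exact optimum of the objective already loses this much (Section~\ref{sec:loss}).

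\paragraph{Diffusions and their guarantees.}
Local spectral methods \citep{ST13,ACL06} need fewer seeds, but their worst-case guarantees involve $\sqrt{\phi(C)}$. The flow diffusions of \citet{FWY20} replace the square root by a power closer to one, and their bound again has the overlap in its denominator. The closest algorithm to ours is the capacity releasing diffusion of \citet{WFHMR17}, a local push-relabel process \citep{GT88,HRW17} in which the capacity of an edge grows with the label of its endpoint. We borrow that idea. Their capacities grow linearly. Their analysis assumes that the target is well connected internally, and that each of its small subsets sends many more edges to the rest of the target than to the outside. We use geometrically growing capacities, and our analysis needs neither assumption.

\paragraph{Cores and stable sets.}
Some condition on the target is unavoidable, since a target may owe its small conductance to a piece that cannot be reached from the seeds. It is enough that the target be a \emph{core}, a set with no subset of smaller conductance. Every set that has least conductance under a volume constraint is a core. More generally we treat the \emph{stable} sets of \citet{Li26}, who credits the underlying inequality for cores to \citet{Lau26}. Both use these notions for higher-order Cheeger inequalities. For us their relevance is that roughly half of the boundary of any high-conductance piece of the target must lead back into the target. The same observation underlies De Giorgi's density estimates for minimal surfaces \citep[see][]{Giu84}.

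\paragraph{Summary of Contributions.}
We introduce \alg{GradedLocal}, which obeys the exploration bound of \alg{SimpleLocal} (Theorem~\ref{thm:local}) and makes logarithmically many calls to an arbitrary max-flow solver. Our main result is its cut quality guarantee (Theorem~\ref{thm:quality}). This contains the guarantee of \alg{SimpleLocal}, up to a factor $1+\eta$ for any chosen $\eta>0$, and goes below $1/\gamma$ on cores. To reach a factor $K$, it suffices to read the neighbors of a set of volume $24\,B(\gamma,K)\vol(R)$, where
\begin{equation}\label{eq:B}
B(\gamma,K)=K\,(\gamma K)^{-p},\qquad p=\frac{2K}{K-1}
\end{equation}
(Corollary~\ref{cor:tradeoff}). The quantity $B(\gamma,K)$ does not depend on the size or the conductance of the target. Table~\ref{tab:tradeoff} lists some values. We then show that every deterministic local algorithm needs volume more than $B(\gamma,K)\vol(R)/17$ (Theorem~\ref{thm:lower}).

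\begin{table}[t]
\centering
\caption{Approximation factor and explored volume for a core with overlap $\gamma\le 1/3$. The hidden constants are absolute. Each bound for \alg{GradedLocal} is optimal for deterministic algorithms.}
\label{tab:tradeoff}
\medskip
\begin{tabular}{lll}
\toprule
method & factor & explored volume$/\vol(R)$\\
\midrule
\alg{LocalImprove}, \alg{SimpleLocal} & $O(1/\gamma)$ & $O(1/\gamma)$\\
\addlinespace
\alg{GradedLocal} & $K$, for $\max\{2,\ln(1/\gamma)\}\le K<1/\gamma$ & $O(1/(K\gamma^2))$\\
\alg{GradedLocal} & $3$ & $O(1/\gamma^3)$\\
\alg{GradedLocal} & $1+t$, for $0<t\le1$ & $O(1/\gamma^{2+2/t})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notation}

The graph $G=(V,E)$ is undirected and unweighted and has no isolated nodes. We write $d_v$ for the degree of $v$, $\vol(S)=\sum_{v\in S}d_v$, and $\bar S=V\setminus S$. For disjoint sets $S$ and $T$, $\cut(S,T)$ is the set of edges $(u,v)$ with $u\in S$ and $v\in T$. Let $\partial S=|\cut(S,\bar S)|$. Conductance and its one-sided version are
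\[
\phi(S)=\frac{\partial S}{\min\{\vol(S),\vol(\bar S)\}},\qquad \psi(S)=\frac{\partial S}{\vol(S)}.
\]
Thus $\psi(S)\le\phi(S)$, with equality if $\vol(S)\le\vol(V)/2$.

The seed set $R$ is nonempty. The \emph{overlap} of a nonempty set $C$ is $\vol(R\cap C)/\vol(C)$. We assume nothing about where the seeds lie in $C$ or how many lie outside it. An algorithm \emph{expands} a node when it reads that node's list of neighbors and their degrees. The \emph{explored subgraph} $G_{\mathrm{exp}}$ consists of the edges incident to expanded nodes.

We take the locality parameter $\eps$ to be the reciprocal of a positive integer, and put
\[
N=(1+1/\eps)\vol(R).
\]
Rounding $1/\eps$ up to an integer adds less than $\vol(R)$ to $N$. We work in the local regime $N\le\vol(V)/2$. The notation $\tilde O$ hides powers of $\log N$.

\section{The Overlap Factor and Stable Targets}

This section recalls the guarantee that we improve. It then separates the loss that comes from the objective function from the loss that no local method can avoid.

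\subsection{\alg{SimpleLocal} and Its Guarantee}

After rescaling, the flow problem of \alg{SimpleLocal} gives each seed $v$ a supply $d_v$, lets each other node $v$ absorb $\eps d_v$, and gives all edges a common capacity. Here $\eps=\vol(R)/\vol(\bar R)+\delta$ with $\delta\ge0$. Searching over the common capacity minimizes
\[
\bar\phi_R(S)=\frac{\partial S}{\vol(R\cap S)-\eps\vol(\bar R\cap S)}
\]
among sets with positive denominator. If $C$ is such a set and has overlap $\gamma$, the minimizer $S$ satisfies
\begin{equation}\label{eq:old}
\phi(S)\le\bar\phi_R(C)=\frac{\psi(C)}{\gamma-\eps(1-\gamma)}.
\end{equation}
The cut quality guarantee of \citet[Theorem~4]{VGM16}, which normalizes the overlap slightly differently, is derived from \eqref{eq:old}.

\subsection{Two Sources of Loss}\label{sec:loss}

Let $C$ be a path attached at one end, by a single edge, to a large connected graph. Let $R$ be a segment at the free end of the path. Every set with a positive denominator in $\bar\phi_R$ has at least one boundary edge, and only $R$ attains the largest denominator. So $R$ is the unique minimizer for every $\delta$, and $\phi(R)=\phi(C)/\gamma$. Here the target is easy to find, and the loss is caused by the objective.

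Now let $R$ be a large subtree of a $3$-regular graph, and let $C$ be the union of $R$ with a separate component of volume about $(1/\gamma-1)\vol(R)$. As $R$ grows, $\psi(C)$ tends to $\gamma/3$. If the girth exceeds the volume that an algorithm explores, every set it reaches from $R$ induces a forest and so has conductance above $1/3$. Hence no strongly-local method beats $1/\gamma$ on all targets. In this example, however, the target contains a better set that the seeds miss entirely.

\subsection{Relating Cores to Stable Sets}

A nonempty set $C$ is a \emph{core} if $\psi(T)\ge\psi(C)$ for all nonempty $T\subseteq C$. The path in the first example is a core. For a fixed set $C$ and $T\subseteq C$, write
\[
\inn(T)=|\cut(T,C\setminus T)|,\qquad \out(T)=|\cut(T,\bar C)|,
\]
so that $\partial T=\inn(T)+\out(T)$. Following \citet[Definition~3.1]{Li26}, we call $C$ \emph{$\tau$-stable} if
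\begin{equation}\label{eq:stable}
\out(T)\le\inn(T)+\tau\vol(T)\qquad\text{for all }T\subseteq C.
\end{equation}
A $\tau$-stable set has $\partial C\le\tau\vol(C)$, and it stays stable when $\tau$ is increased. The next lemma is known \citep[see][Section~3]{Li26}, and the appendix gives its short proof.

\begin{lemma}\label{lem:core}
Every core $C$ is $\psi(C)$-stable. For every nonempty set $A$ and every $\tau>\psi(A)$, some $\tau$-stable subset of $A$ has volume at least $(1-\psi(A)/\tau)\vol(A)$.
\end{lemma}

A guarantee for stable sets therefore also applies to an arbitrary target $A$, with the overlap measured on a subset that contains most of $A$.

\section{GradedLocal Algorithm}

\alg{GradedLocal} uses the supplies and sinks of \alg{SimpleLocal} to choose a region $U$, and then returns the best subset of $U$. The difference lies in how the flow is routed. With one large common capacity, nearly all of the supply inside a target may escape across its boundary. We instead give each node a small outgoing capacity, and raise it only when the node has no other way to forward flow. The edges that lead deeper into the target must then carry their share at every scale.

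\subsection{Graded Local Flow Procedure}

Besides $R$ and $\eps$, the procedure \alg{GradedFlow} takes an accuracy $\eta\in(0,1]$ and a conductance floor $\rho\in[1/N,1]$. The choice $\rho=1/N$ is always safe, and larger values save time. Define
\[
\xi=\frac1{\lceil 12\ln(2/\eps)/\eta\rceil},\qquad \omega=\xi\eps,\qquad h=\Bigl\lceil\frac{\ln N}{\xi\rho}\Bigr\rceil+1 .
\]
Then $\xi\le\eta/8\le1/8$, which implies
\begin{equation}\label{eq:xi}
\frac{1+\xi}{1-2\xi}\le1+4\xi\le 1+\eta.
\end{equation}
Let $\lambda_1=\eps$, and let $\lambda_{k+1}$ be the largest multiple of $\omega$ that is at most $(1+\xi)\lambda_k$. Each $\lambda_k$ is a multiple of $\omega$, and $\xi\lambda_k\ge\omega$. Hence
\[
1+\xi/2\le\lambda_{k+1}/\lambda_k\le1+\xi .
\]
Let $J$ be the first index with $\lambda_J\ge2/\rho$, and put $H=Jh$.

Each node $v$ has a label $\ell(v)\in\{0,\dots,H\}$. For $1\le k\le J$, the labels $(k-1)h+1,\dots,kh$ form \emph{block} $k$. The capacity associated with a label $j$ in block $k$ is $c(j)=\lambda_k$, and $c(0)=0$. The net flow from $u$ to a neighbor $v$ is $f(u,v)=-f(v,u)$.

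\medskip\noindent\textbf{Initialization.}
Labels and flows start at zero and are stored only when touched. Flow moves in \emph{tokens} of mass $\omega$. A node $v$ has $d_v/\xi$ slots, each for one token, so its slots hold mass $\eps d_v$ in total. A node with no empty slot is \emph{full}. Each seed $v$ starts full and has $d_v/\omega$ additional \emph{free} tokens, for a total mass of $(1+\eps)d_v$. All other nodes start empty.

The free tokens are processed one at a time. A token at node $u$ takes the first of the following steps that applies, and repeats until it stops.

\medskip\noindent\textbf{Step 1. Stop.}
If $u$ has an empty slot, the token occupies it. If $u$ is full and $\ell(u)=H$, the token remains at $u$ without a slot.

\medskip\noindent\textbf{Step 2. Push.}
An edge $(u,v)$ is \emph{admissible} if $\ell(v)<\ell(u)$ and $f(u,v)<c(\ell(u))$. If there is such an edge, the token crosses it and $f(u,v)$ increases by $\omega$.

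\medskip\noindent\textbf{Step 3. Relabel.}
The label $\ell(u)$ increases by one.

\begin{algorithm}[ht]
\caption{\alg{GradedFlow}}
\begin{algorithmic}
\STATE \textbf{Input:} graph $G$, seed set $R$, parameters $\eps,\eta,\rho$
\STATE \textbf{Initialize:} $\ell:=0$; \quad $f:=0$; \quad fill all slots in $R$
\FOR{each free token}
\STATE $u:=$ the seed at which the token starts
\WHILE{$u$ is full and $\ell(u)<H$}
\IF{some edge $(u,v)$ is admissible}
\STATE $f(u,v)\leftarrow f(u,v)+\omega$; \quad $f(v,u)\leftarrow -f(u,v)$; \quad $u\leftarrow v$
\ELSE
\STATE $\ell(u)\leftarrow\ell(u)+1$
\ENDIF
\ENDWHILE
\STATE leave the token at $u$, in a slot if one is empty
\ENDFOR
\STATE \textbf{Return:} the set $U$ of full nodes
\end{algorithmic}
\end{algorithm}

\subsection{Invariants of \alg{GradedFlow}}

The following are the usual push-relabel invariants, adapted to label-dependent capacities.

\begin{lemma}\label{lem:inv}
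Throughout the procedure, the following hold for every edge $(u,v)$.
\begin{enumerate}
\item[(a)] If $\ell(u)\ge1$, then $u$ is full.
\item[(b)] $f(u,v)\le c(\ell(u))$.
\item[(c)] If $\ell(u)\ge\ell(v)+2$, then $f(u,v)\ge c(\ell(u)-1)$.
\end{enumerate}
Once all tokens have stopped, each node $v$ with $\ell(v)<H$ holds mass at most $\eps d_v$.
\end{lemma}

\begin{proof}
Only full nodes are relabeled and slots are never vacated, which gives (a). Flows and capacities are multiples of $\omega$, so a push never exceeds the current capacity. Capacities never decrease, and (b) follows.

For (c), let $j=\ell(u)-1$ and consider the moment when $u$ was relabeled from $j$ to $j+1$. The label of $v$ was less than $j$ and no edge at $u$ was admissible, so $f(u,v)\ge c(j)$. Since then $v$ has had a smaller label than $u$, so it has pushed nothing to $u$.

The last claim holds because a token stops without a slot only at a node of label $H$.
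\end{proof}

\subsection{Strong-locality and Runtime Guarantee}

Only full nodes are expanded. The resulting bound on the explored subgraph is the one in \citet[Theorem~3]{VGM16}, and it follows from the same counting argument.

\begin{theorem}\label{thm:local}
\alg{GradedFlow} stops in time $\tilde O(N/(\rho\eta^3))$ and returns a set $U\supseteq R$ with $\vol(U)\le N$. Even if all of $U$ is expanded,
\[
\vol(G_{\mathrm{exp}})\le\vol(R)\Bigl(1+\frac2\eps\Bigr)+\partial R .
\]
\end{theorem}

\begin{proof}
The total mass is $(1+\eps)\vol(R)$, and a full node $v$ holds at least $\eps d_v$. Hence the full nodes have volume at most $N$ at all times, and $\vol(U\setminus R)\le\vol(R)/\eps$. The edges incident to $U$ form a subgraph of volume $\vol(U)+\partial U$. Since $\partial U\le\partial R+\vol(U\setminus R)$, the displayed bound follows.

There are at most $NH$ relabels. The label at the position of a token falls with each push and rises by one with each relabel. So a token makes at most $H$ pushes, plus one for each relabel that it causes. There are at most $N/\xi$ tokens, and therefore $O(NH/\xi)$ pushes.

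While $\ell(u)$ is fixed, an inadmissible edge $(u,v)$ stays inadmissible. Indeed, $\ell(v)$ never falls, and $f(u,v)$ can fall only after $\ell(v)$ has exceeded $\ell(u)$. One pass through the neighbors of $u$ per label therefore suffices, and these passes take $O(NH)$ steps in total. Finally, $J=O(\xi^{-1}\log N)$, $h=O((\xi\rho)^{-1}\log N)$ and $1/\xi=O(\eta^{-1}\log N)$.
\end{proof}

\subsection{Full Outline of GradedLocal}

\begin{algorithm}[H]
\caption{\alg{GradedLocal}}
\begin{algorithmic}
\STATE \textbf{Input:} $G$, $R$, parameters $\eps,\eta,\rho$
\STATE $U:=\alg{GradedFlow}(G,R,\eps,\eta,\rho)$
\STATE $S^*:=$ a nonempty subset of $U$ of least conductance
\STATE \textbf{Return:} $S^*$
\end{algorithmic}
\end{algorithm}

Since $\vol(U)\le\vol(V)/2$, the functions $\phi$ and $\psi$ agree on subsets of $U$. Finding $S^*$ is therefore the \alg{MQI} problem. It takes $O(\log N)$ maximum flows on graphs with $O(N)$ edges and expands no node outside $U$ (see the appendix). With $\rho=1/N$, constant $\eta$, and the solver of \citet{Orl13}, the total time is $\tilde O(N^2)$. For comparison, \citet{VGM16} use the same solver to bound each of their local flow computations by $O(N^3)$.

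\subsection{Cut Quality Guarantee}

The first two assertions below correspond to the guarantee \eqref{eq:old} of \alg{SimpleLocal}. The third is the improvement.

\begin{theorem}\label{thm:quality}
Let $S^*$ be the output of \alg{GradedLocal}, and suppose that $\rho=1/N$ or $\phi(S^*)\ge\rho$. Let $C$ be any nonempty set, and let $\gamma$ be its overlap.
\begin{enumerate}
\item If $C\subseteq R$, then $\phi(S^*)\le\phi(C)$.
\item If $\gamma>\eps(1-\gamma)$, then $\phi(S^*)\le(1+\eta)\,\bar\phi_R(C)$.
\item If $C$ is $\tau$-stable, $1<K\le1/\eps$, and
\begin{equation}\label{eq:threshold}
\gamma>e^{\eta}\,\frac{2}{K+1}\,\bigl((K+1)\eps\bigr)^{\frac{K-1}{2K}},
\end{equation}
then $\phi(S^*)\le K\tau$.
\end{enumerate}
\end{theorem}

If $\phi(S^*)<1/N$, then $\partial S^*=0$ and there is nothing to prove. So we may assume that $\alpha:=\phi(S^*)\ge\rho$. By the choice of $S^*$,
\begin{equation}\label{eq:expand}
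\partial T\ge\alpha\vol(T)\qquad\text{for all }T\subseteq U.
\end{equation}
Fix $C$ and the final labels and flow. For $1\le k\le J$, define
\[
Y_k=\eps\vol(C)+\sum_{(u,v)\in\cut(C,\bar C)}\min\{c(\ell(u)),\lambda_k\}.
\]
This is the mass that $C$ could absorb or emit if all capacities were truncated at $\lambda_k$. Clearly
\begin{equation}\label{eq:Ytriv}
Y_k\le\eps\vol(C)+\lambda_k\,\partial C.
\end{equation}
We will show that $Y_k$ accounts for the whole supply in $C$ once $\lambda_k$ reaches about $1/\alpha$, and that for stable $C$ it grows only like a power of $\lambda_k$ smaller than one. Both facts come from the next lemma.

\begin{lemma}\label{lem:level}
For each $1\le k\le J$ there is a set $T_k\subseteq C\cap U$ that contains every node of $C$ with label greater than $kh$ and satisfies
\begin{equation}\label{eq:level}
(1+\eps)\vol\bigl(R\cap(C\setminus T_k)\bigr)+\eps\vol(T_k)+(1-2\xi)\lambda_k\,\partial T_k\le Y_k .
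\end{equation}
\end{lemma}

\begin{proof}
For $j\ge1$, let $\nu_j$ be the volume of $\{v\in C:\ell(v)\ge j\}$. This set lies in $U$ by Lemma~\ref{lem:inv}(a), so $\nu_j\le N$. Some label $j$ in block $k$ satisfies
\[
\nu_j-\nu_{j+1}\le\xi\rho\,\nu_j .
\]
Otherwise the integer $\nu_{kh}$ would satisfy $0<\nu_{kh}<(1-\xi\rho)^{h-1}N\le1$. Fix such a $j$, and put $T=T_k=\{v\in C:\ell(v)\ge j\}$.

Consider an edge $(u,v)$ from $T$ to $C\setminus T$. If $\ell(u)>j$, then $f(u,v)\ge\lambda_k$ by Lemma~\ref{lem:inv}(c). If $\ell(u)=j$, then $f(u,v)\ge-c(\ell(v))\ge-\lambda_k$ by Lemma~\ref{lem:inv}(b). By \eqref{eq:expand}, the number of edges of the second kind is at most
\[
\nu_j-\nu_{j+1}\le\xi\rho\vol(T)\le\xi\,\partial T .
\]
So the net flow from $T$ into $C\setminus T$ is at least $\lambda_k(\inn(T)-2\xi\,\partial T)$.

All nodes of $C\setminus T$ have labels below $H$, so together they end with mass at most $\eps\vol(C\setminus T)$. Conservation of mass on $C\setminus T$ and Lemma~\ref{lem:inv}(b) give
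\[
(1+\eps)\vol\bigl(R\cap(C\setminus T)\bigr)+\lambda_k\bigl(\inn(T)-2\xi\,\partial T\bigr)
\le\eps\vol(C\setminus T)+\sum_{(u,v)\in\cut(C\setminus T,\bar C)}c(\ell(u)).
\]
Add $\eps\vol(T)+\lambda_k\out(T)$ to both sides. The right side becomes $Y_k$, because $c(\ell(u))\le\lambda_k$ on $C\setminus T$ and $c(\ell(u))\ge\lambda_k$ on $T$. The left side becomes that of \eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quality}]
The first assertion holds because $R\subseteq U$.

Let $k_1$ be the first index with $(1-2\xi)\lambda_{k_1}\ge1/\alpha$. We have $k_1\le J$ because $\lambda_J\ge2/\alpha$, and $k_1>1$ because $\lambda_1\le1$. By \eqref{eq:xi}, $\lambda_{k_1}\le(1+4\xi)/\alpha$. By \eqref{eq:expand}, $(1-2\xi)\lambda_{k_1}\partial T_{k_1}\ge\vol(T_{k_1})$. Substituting this in \eqref{eq:level} gives
\begin{equation}\label{eq:top}
(1+\eps)\vol(R\cap C)\le Y_{k_1}.
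\end{equation}
Together with \eqref{eq:Ytriv}, this yields
\[
\vol(R\cap C)-\eps\vol(\bar R\cap C)\le(1+4\xi)\,\partial C/\alpha,
\]
which proves the second assertion.

For the third, suppose that $\alpha>K\tau$. Increasing $\tau$ preserves stability, so we may take $\tau=\alpha/K$. Put
\[
\beta=\frac{1+\tau/\alpha}{2}=\frac{K+1}{2K},\qquad \mu_k=\lambda_k+\frac\eps\alpha .
\]
Let $k_0$ be the first index with $\lambda_{k_0}\ge\eps/\tau$. Since $\eps<\eps/\tau=\eps K/\alpha\le1/\alpha$, we have $1<k_0\le k_1$ and $\lambda_{k_0}\le(1+\xi)\eps/\tau$. From \eqref{eq:Ytriv} and $\partial C\le\tau\vol(C)$,
\begin{equation}\label{eq:bottom}
Y_{k_0}\le2(1+\xi)\,\eps\vol(C).
\end{equation}

We now bound the growth of $Y_k$ from $k_0$ to $k_1$. Let $k_0\le k<k_1$ and $T=T_k$. Expanding the products shows that
\[
2\beta\bigl(\lambda_k\partial T+\eps\vol(T)\bigr)-\mu_k\bigl(\partial T+\tau\vol(T)\bigr)
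=(\tau\lambda_k-\eps)\Bigl(\frac{\partial T}{\alpha}-\vol(T)\Bigr).
\]
Both factors on the right are nonnegative, the first because $k\ge k_0$ and the second by \eqref{eq:expand}. Stability \eqref{eq:stable} says that $2\out(T)\le\partial T+\tau\vol(T)$. Combining these facts with \eqref{eq:level},
\[
\out(T)\le\frac{\beta\,(\lambda_k\partial T+\eps\vol(T))}{\mu_k}\le\frac{\beta\,Y_k}{(1-2\xi)\mu_k}.
\]
An edge $(u,v)\in\cut(C,\bar C)$ contributes to $Y_{k+1}-Y_k$ only if $\ell(u)>kh$, and then $u\in T$. Hence
\[
Y_{k+1}-Y_k\le(\mu_{k+1}-\mu_k)\out(T).
\]
Let $t=\mu_{k+1}/\mu_k-1$. Then $0<t\le\xi$, so $t\le(1+\xi)\ln(1+t)$. Using \eqref{eq:xi} and $\beta<1$,
\[
\ln\frac{Y_{k+1}}{Y_k}\le\frac{\beta t}{1-2\xi}\le(\beta+4\xi)\ln\frac{\mu_{k+1}}{\mu_k}.
\]
Summing over $k$ gives $Y_{k_1}\le Y_{k_0}(\mu_{k_1}/\mu_{k_0})^{\beta+4\xi}$.

We have $\mu_{k_0}\ge(K+1)\eps/\alpha$ and $\mu_{k_1}\le(1+4\xi)(1+\eps)/\alpha$. Therefore
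\[
\frac{\mu_{k_1}}{\mu_{k_0}}\le\frac{(1+4\xi)(1+\eps)}{(K+1)\eps}\le\frac2\eps .
\]
Now apply \eqref{eq:top} and \eqref{eq:bottom}, and divide by $(1+\eps)\vol(C)$:
\[
\gamma\le(1+\xi)(1+4\xi)\Bigl(\frac2\eps\Bigr)^{4\xi}\cdot2\eps\bigl((K+1)\eps\bigr)^{-\beta}
\le e^{\eta}\,\frac2{K+1}\bigl((K+1)\eps\bigr)^{1-\beta}.
\]
The last step uses $5\xi+4\xi\ln(2/\eps)\le12\xi\ln(2/\eps)\le\eta$. Since $1-\beta=(K-1)/(2K)$, this contradicts \eqref{eq:threshold}.
\end{proof}

Solving \eqref{eq:threshold} for $\eps$ gives the tradeoff stated in the introduction.

\begin{corollary}\label{cor:tradeoff}
Let $1<K\le1/\gamma$, let $B=B(\gamma,K)$ and $p$ be as in \eqref{eq:B}, and suppose that $\vol(V)\ge48B\vol(R)$. With $\eps=1/\lceil22B\rceil$, $\eta=1/p$ and $\rho=1/N$, \alg{GradedLocal} expands nodes of total volume at most $24B\vol(R)$. Its output satisfies
\[
\phi(S^*)\le K\psi(C)\le K\phi(C)
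\]
for every core $C$ with overlap at least $\gamma$. More generally, $\phi(S^*)\le K\tau$ whenever some $\tau$-stable set has overlap at least $\gamma$.
\end{corollary}

\begin{proof}
Since $B\ge K>1$, we have $K\le1/\eps$ and $N\le(22B+2)\vol(R)\le24B\vol(R)$. With $\eta=1/p$, condition \eqref{eq:threshold} is equivalent to
\[
\eps<\frac{(\gamma(K+1)/2)^p}{e(K+1)}=\frac{(\gamma K)^p(1-1/p)^p}{e(K+1)} .
\]
As $p>2$, we have $(1-1/p)^p\ge1/4$. The right side is therefore at least $1/(8eB)$, which exceeds $1/(22B)$. Apply Theorems~\ref{thm:local} and~\ref{thm:quality} and Lemma~\ref{lem:core}.
\end{proof}

To obtain Table~\ref{tab:tradeoff}, write $B=K^{-1}\gamma^{-2}(\gamma K)^{-2/(K-1)}$. The last factor lies in $[1,e^4]$ when $\max\{2,\ln(1/\gamma)\}\le K\le1/\gamma$. Also $B(\gamma,3)=\gamma^{-3}/9$. For $K=1+t\le2$, we have $B=(1+t)^{-1-2/t}\gamma^{-2-2/t}$, and the first factor lies in $[e^{-3},1]$.

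\paragraph{Remark.}
The floor $\rho$ can be chosen adaptively. Start from $\rho=1$ and halve it after each run, never going below $1/N$. Keep the best set $S$ found so far, and stop when $\phi(S)\ge\rho$ or $\phi(S)=0$. All three assertions then hold for $S$, and the final floor is at least $\phi(S)/2$. Each of the $O(\log N)$ runs obeys Theorem~\ref{thm:local}. When $\phi(S)>0$, the total time is $\tilde O(N/(\eta^3\phi(S)))$ plus $O(\log^2N)$ maximum flows. The factor $1+\eta$ in the second assertion can be removed by also running \alg{SimpleLocal} and keeping the better set.

\section{A Matching Lower Bound}

A \emph{local algorithm} starts by seeing the nodes of $R$ and their degrees. It may expand any node $v$ that it has seen, at cost $d_v$, and it must expand the nodes that it outputs. Its computation is otherwise unrestricted. Both \alg{SimpleLocal} (for a given $\eps$) and \alg{GradedLocal} are of this kind.

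\begin{theorem}\label{thm:lower}
Let $1<K<1/\gamma$. For every deterministic local algorithm there are arbitrarily large connected simple graphs, each with a seed set $R$ and a core $C$ of overlap at least $\gamma$, on which the algorithm either expands volume more than $B(\gamma,K)\vol(R)/17$ or fails to return a set of conductance at most $K\phi(C)$.
\end{theorem}

We run the algorithm on an infinite graph that has no good set. We then create a core by changing only parts that the algorithm has not read. In both steps we certify conductance by a flow.

\begin{lemma}\label{lem:cert}
Suppose a flow carries at most one unit on each edge and has net outflow $t\,d_v$ at every node $v$ of a set $A$. Then $\partial T\ge t\vol(T)$ for every finite $T\subseteq A$.
\end{lemma}

\begin{proof}
The net flow out of $T$ equals $t\vol(T)$ and is at most $\partial T$.
\end{proof}

\subsection{A Graph with No Good Set}

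\paragraph{Parameters.}
Choose $K_1\in(K,1/\gamma)$ to be a ratio of two odd integers. Such ratios are dense, and we can write $K_1=(b+a)/(b-a)$ with integers $b>a\ge1$ and $b-a$ odd. Put
\[
\kappa=\frac ba=\frac{K_1+1}{K_1-1},\qquad\text{so that}\qquad K_1=\frac{\kappa+1}{\kappa-1}.
\]
For an integer $r\ge2$, let $\theta=r-1/\kappa$, and let $D\ge1$ be the largest integer with
\begin{equation}\label{eq:D}
(\theta/r)^{D-1}\ge\gamma K_1 .
\end{equation}
As $r\to\infty$, the left side of \eqref{eq:D} tends to $\gamma K_1$, and
\[
\frac{\ln((r+1)/\theta)}{\ln(r/\theta)}\longrightarrow1+\kappa=\frac{2K_1}{K_1-1}.
\]
Thus $K_1((r+1)/\theta)^{D-1}\to B(\gamma,K_1)$. By continuity, we can fix $K_1$ close to $K$, and then $r$ large, so that
\begin{equation}\label{eq:limit}
\frac{K_1}{16}\Bigl(\frac{r+1}{\theta}\Bigr)^{D-1}\ge\frac{B(\gamma,K)}{17}.
\end{equation}
Define integers $w_i=4(rb-a)^{D-i}b^{i-1}$ for $1\le i\le D$. They satisfy $w_i=\theta w_{i+1}$ and $w_D\ge4$.

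\paragraph{Cells.}
The graph is built from an infinite rooted tree of \emph{cells}. Each cell has an integer \emph{width} $w$. Its \emph{surplus} $\sigma$ is the total width of its children minus its own width.
\begin{itemize}
\item The root has width $0$ and has $a+b$ children of width $w_1$. Its surplus is $(a+b)w_1$.
\item A cell at depth $1\le i<D$ has width $w_i$ and has $r+1$ children of width $w_{i+1}$. Its surplus is $(1+1/\kappa)w_{i+1}$.
\item A cell at depth $D$ or more is called \emph{outer}. If its width is $w$, it has two children, of widths $\lceil(w+1)/2\rceil$ and $\lfloor(w+1)/2\rfloor$. Its surplus is $1$.
\end{itemize}
Only finitely many pairs $(w,\sigma)$ occur. Choose an odd multiple $L\ge9$ of $b-a$ so large that $(L-1)\sigma\ge4w$ for all of them and
\begin{equation}\label{eq:L}
\frac{K_1L}{L+2}>K .
\end{equation}
Note that $K_1L$ is an odd integer.

A cell consists of one \emph{junction}, $w$ \emph{connectors}, and $((L-1)\sigma-4w)/2$ \emph{pendants}. A connector has degree two and is adjacent to the junctions of its own cell and of the parent cell. A pendant is adjacent only to its own junction. Summing degrees shows that the cell has volume $L\sigma$, and that its junction has degree $(L+1)\sigma/2$. Call the resulting graph $G_\infty$. Let $R$ be the root cell, so that $\vol(R)=L(a+b)w_1$.

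\begin{lemma}\label{lem:no}
Every finite set $S$ in $G_\infty$ has $\partial S\ge\vol(S)/(L+2)$.
\end{lemma}

\begin{proof}
Let $t=1/(L+2)$. Each connector receives $Lt=1-2t$ from the parent junction and sends $1$ to its own junction. Each pendant sends $t$ to its junction. Connectors and pendants then have net outflow $t\,d_v$. A whole cell has net outflow $Lt\sigma$, which is $t$ times its volume, so its junction also has net outflow $t\,d_v$. Apply Lemma~\ref{lem:cert}.
\end{proof}

\subsection{Hiding a Core}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
Q=\frac{K_1L}{16}(a+b)(r+1)^{D-1}w_D=\frac{K_1}{16}\Bigl(\frac{r+1}{\theta}\Bigr)^{D-1}\vol(R).
\]
By \eqref{eq:limit}, $Q\ge B(\gamma,K)\vol(R)/17$. Run the algorithm on $G_\infty$, and interrupt it if it requests an expansion that would take its cost above $Q$. Call an outer cell \emph{opened} if its junction was expanded. At most $2Q/L$ outer cells are opened.

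\medskip\noindent\emph{Choosing a subtree.}
Select the root and $a$ of its children. For each selected cell at depth $1\le i<D$, select $r$ of its $r+1$ children. The selected cells at depth $i$ have total width $I_i=ar^{i-1}w_i$. Put $I=I_D$.

If the choices are uniformly random, each cell at depth $D$ is selected with probability
\[
\pi=\frac{a}{a+b}\Bigl(\frac r{r+1}\Bigr)^{D-1}.
\]
The expected number of opened cells whose ancestor at depth $D$ (possibly the cell itself) is selected is at most $2Q\pi/L=K_1I/8$. Fix a selection for which this number is at most $K_1I/8$.

Call the selected cells at depth $D$ \emph{retained}, and recursively retain both children of every opened retained cell. The number $Z$ of retained cells satisfies
\[
Z\le I/w_D+K_1I/4\le K_1I/2 .
\]

\medskip\noindent\emph{Closing the subtree.}
For each unopened retained cell, delete all of its descendant cells except for the connectors of its two children. Attach these connectors to a single new node $z$ in place of their deleted junctions. Every retained cell has surplus $1$, so exactly $I+Z$ connectors are attached to $z$. The algorithm has seen none of the deleted or reattached nodes, because an unexpanded junction separates each of them from $R$.

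Let $C$ consist of the selected cells, the retained cells, the reattached connectors and $z$. Its boundary edges join selected junctions at depths below $D$ to the connectors of their unselected children. Since $bw_1=\kappa I_1$ and $ar^{i-1}w_{i+1}=\kappa(I_{i+1}-I_i)$,
\[
\partial C=bw_1+\sum_{i=1}^{D-1}ar^{i-1}w_{i+1}=\kappa I .
\]
The surpluses of the selected cells of depth less than $D$ telescope to $\partial C+I$. So these cells have total volume $L(\kappa+1)I=K_1L(\kappa-1)I$. The rest of $C$ has volume
\[
LZ+3(I+Z)\le K_1I(L+9)/2\le K_1LI .
\]
Hence $\vol(C)\le K_1L\,\partial C$. The difference between the two sides is even, because $K_1L$ is odd and the volume of any set has the same parity as its boundary. Attach new pendants to $z$, and add them to $C$, until equality holds. Then
\[
\psi(C)=\tau:=\frac1{K_1L}.
\]
By \eqref{eq:D}, the overlap of $C$ is
\[
\frac{\vol(R)}{\vol(C)}=\frac{(a+b)w_1}{K_1\kappa I}=\frac{a+b}{b}\cdot\frac{(\theta/r)^{D-1}}{K_1}\ge\gamma .
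\]

\medskip\noindent\emph{The set $C$ is a core.}
We construct a flow with net outflow $\tau d_v$ at every $v\in C$. Each boundary edge carries one unit out of $C$, and each pendant sends $\tau$ to its neighbor. Each connector in $C$ sends an amount $y$ to the parent junction and receives $y-2\tau$ from its other neighbor. The value $y$ depends only on the cell of $G_\infty$ to which the connector belongs. For cells of depth at most $D$, we set $y=1$. If a retained cell has width $w$ and value $y$, both of its children get the value
\[
y'=\frac{wy-1/K_1}{w+1}.
\]
By induction, all values lie in $[-1/K_1,1]$. By \eqref{eq:L}, $1/K_1+2\tau<1$. So no edge carries more than one unit.

Connectors and pendants have the required outflow. For a junction, it suffices to check that its whole cell has net outflow $\tau L\sigma=\sigma/K_1$. The net outflows are
\begin{align*}
&bw_1-aw_1=(a+b)w_1/K_1&&\text{for the root,}\\
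&w_i+w_{i+1}-rw_{i+1}=(1-1/\kappa)w_{i+1}=(1+1/\kappa)w_{i+1}/K_1&&\text{at depth }1\le i<D,\\
&wy-(w+1)y'=1/K_1&&\text{for a retained cell,}
\end{align*}
and each equals $\sigma/K_1$. The net outflow of $C$ is $\partial C=\tau\vol(C)$, so the one remaining node $z$ also has net outflow $\tau d_z$. By Lemma~\ref{lem:cert}, $C$ is a core.

\medskip\noindent\emph{Completing the argument.}
Make the graph finite by deleting all cells beyond a depth far below $C$ and all nodes that the algorithm has seen. The result is connected and simple. It can be made arbitrarily large, because the root has unselected children. In particular, we may assume that $\phi(C)=\tau$.

Every expanded node keeps its list of neighbors, and every seen node keeps its degree. So the algorithm repeats its run on the new graph. If that run was interrupted, the algorithm now goes on to expand volume more than $Q$. Otherwise any output $S$ consists of expanded nodes, and it has the same volume and boundary as in $G_\infty$. By Lemma~\ref{lem:no} and \eqref{eq:L},
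\[
\phi(S)\ge\frac1{L+2}>\frac{K}{K_1L}=K\phi(C).\qedhere
\]
\end{proof}

\section{Conclusions and Discussion}

The factor $1/\gamma$ in flow-based cut improvement can be avoided whenever the target has no better subset. For such targets, a deterministic local algorithm needs volume $\Theta(K(\gamma K)^{-2K/(K-1)}\vol(R))$ to achieve a factor $K$, and \alg{GradedLocal} attains this bound. The guarantee of \alg{LocalImprove} and \alg{SimpleLocal} corresponds to the endpoint $K\approx1/\gamma$ of this curve.

Our improvement concerns cut quality for a given amount of exploration. The runtime bound is better than the original one for \alg{SimpleLocal}, but it does not improve on the bounds of \citet{OZ14}. We have not optimized its logarithmic factors or tested the method experimentally. The lower bound uses determinism, since the core is placed after the algorithm's queries are known. Whether a randomized algorithm can achieve a smaller exponent for arbitrary seed sets is left open.

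\appendix
\section{Extra results and proofs}

The two arguments below are known. They are included to keep the paper self-contained.

\begin{proof}[Proof of Lemma~\ref{lem:core}]
For $T\subseteq C$, we have $\partial(C\setminus T)=\partial C-\out(T)+\inn(T)$. So \eqref{eq:stable} says exactly that $C$ minimizes $\partial S-\tau\vol(S)$ among its own subsets $S$. If $C$ is a core and $\tau=\psi(C)$, this function is zero at $C$ and nonnegative on all subsets of $C$. This proves the first claim.

For the second, let $C$ minimize the same function among the subsets of $A$. Then
\[
-\tau\vol(C)\le\partial C-\tau\vol(C)\le(\psi(A)-\tau)\vol(A),
\]
which is the required volume bound. In particular $C$ is nonempty, and it is $\tau$-stable by the previous paragraph.
\end{proof}

\paragraph{Finding the best subset of $U$.}
We use the network of \citet{LR04}. For $t>0$, contract $\bar U$ to a sink, give the original edges unit capacity, and join a source to each $v\in U$ with capacity $t\,d_v$. The cut whose source side is $S\subseteq U$ has capacity $t\vol(U)+\partial S-t\vol(S)$. One maximum flow therefore either finds a nonempty $S\subseteq U$ with $\psi(S)<t$ or shows that none exists.

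Start with the interval $[0,2]$ and the set $R$, and bisect. At each step the lower endpoint is at most the optimal value, and we hold a set whose value is below the upper endpoint. Distinct values of $\psi$ on subsets of $U$ differ by at least $1/N^2$. So the set we hold is optimal after $O(\log N)$ steps.

\end{document}
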